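# Optimal Rates for Supervised Gradual Domain Adaptation without Sequential Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised gradual domain adaptation, a learner receives $n$ labeled examples from each of $T-1$ domains and is tested on the next one. Consecutive domains are within Wasserstein distance $\Delta$, and each may depend on all earlier data. The bound of Dong, Zhou, Wang and Zhao (2022) grows like $T\Delta$ and involves a sequential Rademacher complexity, which stays constant even for thresholds on the line. Sharper bounds have required independent or mixing data. We prove an oracle inequality under arbitrary dependence between domains. Its statistical term is the localized i.i.d. rate of the target, and its drift term covers only the best window of recent domains. For pseudo-dimension $d$ and Bernstein exponent $\beta\in[0,1]$, one procedure that knows neither $\Delta$ nor $\beta$ has excess risk
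$$\widetilde O\Big(\Delta+(d\Delta/n)^{\frac1{3-\beta}}+(d/nT)^{\frac1{2-\beta}}\Big).$$
We give matching lower bounds and show that an iterated logarithm is unavoidable when $\Delta$ is unknown. We also show that the result cannot be obtained through the usual discrepancy measure: with dependent data, a class of VC dimension two can be unlearnable under arbitrarily small discrepancy.

## 1 Introduction

Labeled data are often collected while their distribution changes. The change may itself be driven by the data, as when users react to a model trained on their earlier behavior. Dong et al. (2022) studied learning from such a sequence under the name supervised gradual domain adaptation. For a $\rho$-Lipschitz loss class $\mathcal F$ bounded by $M$, their main theorem bounds the target risk of an empirical risk minimizer by that of a reference classifier, plus terms that vanish with $T$, plus
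$$18M\sqrt{4\pi\log T}\;\mathfrak R^{\rm seq}_{T-1}(\mathcal F)+3T\rho\Delta.\tag{1}$$

Each term in (1) can make the bound vacuous. The second grows along the trajectory. The first measures the difficulty of adversarial online learning, and it fails to vanish for many classes that are easy to learn from i.i.d. data.

For independent domains, better results are known. Training on a window of recent domains removes the growth in $T$, and Mazzetto and Upfal (2023) choose the window without knowing the drift. Their theorem leaves three questions. Is independence needed? Can the same adaptivity be combined with fast rates on low-noise targets? Is the iterated logarithm in their bound necessary?

We answer all three. Theorem 4.1 converts a uniform deviation bound for i.i.d. samples into an oracle inequality for arbitrarily dependent domains. It adapts at once to the drift and to the noise of the target. Theorem 4.4 shows that the resulting rates are optimal and that the iterated logarithm is necessary.

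Our analysis uses the Wasserstein assumption differently from that of Dong et al., who extract from it only that the risk of each fixed classifier changes slowly. Theorem 4.5 shows that this consequence is too weak for any learner. We use the transport plans themselves to couple the dependent sample with an i.i.d. one.

## 2 Related Work

**Gradual domain adaptation.** Kumar et al. (2020) and Wang et al. (2022) analyze self-training when the intermediate domains are unlabeled. We work in the labeled setting of Dong et al. (2022).

**Drift with independent data.** Under total variation drift, the orders $(d\Delta)^{1/3}$ for agnostic learning and $(d\Delta)^{1/2}$ for realizable learning are classical (Helmbold and Long, 1994; Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) measure drift by discrepancy. Ma et al. (2026) treat drifting halfspaces with Massart noise.

Adaptation to unknown drift was obtained by Hanneke et al. (2015) for drifting concepts and by Mazzetto and Upfal (2023) in the agnostic case. Huang and Wang (2023) compare windows through empirical excess risks, with thresholds set according to a known regime, such as strong convexity. Han et al. (2024) choose windows by the method of Goldenshluger and Lepski (2008). They obtain fast rates for selecting among finitely many models under squared loss without covariate shift. Our selection rule borrows from these last two works. Its thresholds are data-dependent excess risk bounds in the spirit of Koltchinskii (2006), written in the offset form of Liang et al. (2015).

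**Drift with dependent data.** Existing bounds assume mixing (Kuznetsov and Mohri, 2017; Hanneke and Yang, 2019; Brock and Nagler, 2026) or use the sequential complexities of Rakhlin et al. (2015), as in Kuznetsov and Mohri (2020). We need neither.

Comparison with an i.i.d. sample is an established device. It appears for smoothed adversaries in Haghtalab et al. (2021), for Wasserstein concentration under drift in Keehan et al. (2025), and for a slowly drifting sample in Levy et al. (2026, Lemma N.7). Lemma 4.6 is a version for transport costs that preserves localized bounds and allows the drift and the target to depend on the data.

## 3 Preliminaries

Examples $z=(x,y)$ lie in a closed subset $\mathcal Z$ of a Euclidean space. Let $T\ge2$, and let $(\mathcal A_t)_{t\ge0}$ be a filtration. The domain $P_t$ is an $\mathcal A_{t-1}$-measurable random distribution on $\mathcal Z$. The batch $Z_{t,1},\dots,Z_{t,n}$ is $\mathcal A_t$-measurable and is i.i.d. from $P_t$ given $\mathcal A_{t-1}$. The learner sees batches $1,\dots,T-1$ and is tested on $P_T$.

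For $n=1$, every stochastic process has this form. A non-random trajectory $(P_t)$ gives independent data. We write $Pf=\int f\,dP$, so $P_T\ell_h$ is the conditional target risk considered by Dong et al. Their two assumptions are as follows.

**Assumption 3.1.** For some $p\in[1,\infty]$, almost surely $W_p(P_t,P_{t+1})\le\Delta$ for all $t<T$, where $W_p$ is the $p$-Wasserstein distance.

**Assumption 3.2.** For every $h\in\mathcal H$, the loss $\ell_h(z)=\ell(h(x),y)$ is $\rho$-Lipschitz and takes values in $[0,1]$.

A loss bounded by $M$ is covered by passing to $(\ell+M)/2M$. As usual, we assume that suprema are measurable and minima are attained. The letters $C,c$ denote positive universal constants that may change between occurrences.

Let $\mathcal F=\{\ell_h:h\in\mathcal H\}$ and $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. Let $h^*$ minimize $P_T\ell_h$ over $\mathcal H$, and set
$$\mathcal E(h)=P_T(\ell_h-\ell_{h^*}),\qquad V(h)=P_T(\ell_h-\ell_{h^*})^2 .$$

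**Definition 3.1 (Drift and discrepancy).** Let $W$ be the optimal transport distance for the cost $\omega(z,z')=\min\{1,\rho\|z-z'\|\}$. Define
$$D_k=\max_{1\le s\le k}W(P_{T-s},P_T),\qquad \operatorname{disc}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf| .$$

We have $\operatorname{disc}\le W\le\rho W_p$. In particular, Assumption 3.1 gives $D_k\le k\rho\Delta$.

**Definition 3.2 (Bernstein condition).** For $B\ge1$ and $\beta\in[0,1]$, the target is $(B,\beta)$-Bernstein if almost surely $V(h)\le B\,\mathcal E(h)^\beta$ for all $h\in\mathcal H$.

Every target is $(1,0)$-Bernstein, and a target with $P_T\ell_{h^*}=0$ is $(1,1)$-Bernstein. The class enters our bound only through the next notion, which concerns i.i.d. data.

**Definition 3.3 (Envelope).** A function $\varphi:[0,\infty)\to(0,\infty)$ is an $(m,\eta)$-envelope if the following hold.

1. The function $\varphi$ is nondecreasing, and $\varphi(v)/\sqrt v$ is nonincreasing.
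2. The number $r=\varphi(0)$ satisfies $\varphi(r)=r$ and $r\ge\log(1/\eta)/m$.
3. For every distribution $Q$, the empirical measure $\widehat Q$ of $m$ i.i.d. draws satisfies, with probability at least $1-\eta$,
$$\max\{|\widehat Qg-Qg|,\ |\widehat Qg^2-Qg^2|\}\le\varphi(Qg^2)\qquad\text{for all }g\in\mathcal G .$$

Let $\mathfrak R_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(z_i)$, with independent uniform signs $\sigma_i$, be the classical Rademacher complexity. Standard arguments give two envelopes (Appendix A).

**Lemma 3.1.** Let $\eta\in(0,1)$ and $x=\log(1/\eta)$.

(a) The constant function $20\mathfrak R_m+\sqrt{2x/m}+x/m$ is an $(m,\eta)$-envelope.

(b) Suppose that $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$. For a large enough universal constant $C_0$, put
$$H(v)=d\log\frac{e}{\min\{v,1\}}+x,\qquad \psi(v)=C_0\sqrt{vH(v)/m},$$
and let $r$ be the positive fixed point of $\psi$. Then $\varphi(v)=\psi(\max\{v,r\})$ is an $(m,\eta)$-envelope.

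## 4 Theoretical Results

We state the upper bound and its consequences first, followed by the lower bounds. We then compare with earlier results and sketch the proof.

**Procedure 1.** The input is a set of windows $K\subseteq\{1,\dots,T-1\}$, positive levels $\delta_k$ with $\sum_k\delta_k\le\delta<1$, and an $(nk,\delta_k/2)$-envelope $\varphi_k$ for each $k\in K$.

1. Let $\widehat P_k$ be the empirical measure of batches $T-k,\dots,T-1$. Let $\hat h_k$ minimize $\widehat P_k\ell_h$, and put $\widehat{\mathcal E}_k(h)=\widehat P_k(\ell_h-\ell_{\hat h_k})$.
2. Compute
$$\tau_k=\sup_{h\in\mathcal H}\Big\{72\,\varphi_k\big(\widehat P_k(\ell_h-\ell_{\hat h_k})^2\big)-\widehat{\mathcal E}_k(h)\Big\}.$$
3. Output $\hat h=\hat h_{\hat k}$, where $\hat k\in K$ minimizes
$$\operatorname{crit}(k)=\tau_k+\max_{i\in K,\ i\le k}\big[\widehat{\mathcal E}_i(\hat h_k)-\tau_i\big]_+ .$$

By default, $K$ consists of $T-1$ and the powers of two below it, with $\delta_{T-1}=\delta/2$ and $\delta_{2^j}=\delta/(4(j+1)^2)$. The procedure then uses none of $\Delta,\rho,p,B,\beta$.

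**Theorem 4.1.** Under Assumption 3.2, with probability at least $1-\delta$,
$$\mathcal E(\hat h)\le\min_{k\in K}\big\{9\gamma_k+C D_k\big\},\qquad\text{where }\ \gamma_k=\sup_{h\in\mathcal H}\big\{4000\,\varphi_k(V(h))-\mathcal E(h)\big\}.$$
If Assumption 3.1 also holds, $D_k$ may be replaced by $k\rho\Delta$.

The quantity $\gamma_k$ depends on the process only through $P_T$. It is a localized excess risk bound for learning from $nk$ i.i.d. examples of the target itself. The two envelopes, used with the default windows, give the following corollaries.

**Corollary 4.2 (Any class).** Under Assumptions 3.1 and 3.2, with envelope (a), with probability at least $1-\delta$,
$$\mathcal E(\hat h)\le C\min_{1\le k\le T-1}\left\{k\rho\Delta+\mathfrak R_{nk}+\sqrt{\frac{\log(2/\delta)+\log\log 3k}{nk}}\right\}.$$
The iterated logarithm may be dropped at $k=T-1$.

For an accuracy $\varepsilon\in(0,1]$, define
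$$\kappa_\varepsilon=\min\Big\{T-1,\frac{\varepsilon}{\rho\Delta}\Big\},\qquad v_\varepsilon=\min\{1,B\varepsilon^\beta\},\qquad m(\varepsilon,x)=\frac{v_\varepsilon}{\varepsilon^2}\Big(d\log\frac e{v_\varepsilon}+x\Big).$$
Here $\kappa_\varepsilon$ counts the domains that are useful at accuracy $\varepsilon$, and $m(\varepsilon,x)$ is an i.i.d. sample size.

**Corollary 4.3 (Finite pseudo-dimension).** Suppose that Assumptions 3.1 and 3.2 hold, $\mathcal F$ has pseudo-dimension at most $d$, and the target is $(B,\beta)$-Bernstein. Let $x_\varepsilon=\log(2/\delta)+\mathbf 1\{\kappa_\varepsilon<T-1\}\log\log3\kappa_\varepsilon$. With envelope (b), $\mathcal E(\hat h)\le C\varepsilon$ with probability at least $1-\delta$ whenever
$$\varepsilon\ge\rho\Delta\qquad\text{and}\qquad n\kappa_\varepsilon\ge C\,m(\varepsilon,x_\varepsilon).\tag{2}$$
If $\rho\Delta$ is known, the single window $\lfloor\kappa_\varepsilon\rfloor$ achieves this with $x_\varepsilon=\log(2/\delta)$.

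In particular, for $\rho\Delta\le1$, the default procedure satisfies with probability at least $1-\delta$
$$\mathcal E(\hat h)\le C\left[\rho\Delta+\Big(\frac{B\Lambda\rho\Delta}{n}\Big)^{\frac1{3-\beta}}+\Big(\frac{B\Lambda}{nT}\Big)^{\frac1{2-\beta}}\right],\qquad\Lambda=d\log(enT)+\log\frac2\delta .\tag{3}$$
With no noise condition, it satisfies with probability at least $1-\delta$
$$\mathcal E(\hat h)\le C\left[\rho\Delta+\Big(\frac{\rho\Delta\,(d+\log(2/\delta)+\lambda)}{n}\Big)^{1/3}+\sqrt{\frac{d+\log(2/\delta)}{nT}}\right],\tag{4}$$
where $\lambda=\log\log\big(3\min\{T,1/(\rho\Delta)\}\big)$.

The next theorem shows that these guarantees are optimal, even for independent data.

**Theorem 4.4.** For all $d\ge1$ and $\rho>0$, there is a loss class of pseudo-dimension at most $d$ that satisfies Assumption 3.2 and has the following properties. Learners may be randomized and may output any $[0,1]$-valued predictor.

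(i) Fix $n,T,\Delta,B,\beta$, an accuracy $\varepsilon\in(0,1]$, and $\delta\le1/100$. Suppose that a learner achieves $\mathcal E<\varepsilon/1000$ with probability at least $1-\delta$ on every non-random trajectory that satisfies Assumption 3.1 with $p=1$ and has a $(B,\beta)$-Bernstein target. Then
$$\varepsilon>\rho\Delta\qquad\text{and}\qquad n\kappa_\varepsilon\ge c\,m(\varepsilon,\log(2/\delta)).$$
If the guarantee is assumed only for $p=\infty$, the conclusion holds with $\log(e/v_\varepsilon)$ replaced by $1$.

(ii) Let $T\ge C$ and $n\ge1$. For every learner, at least one of the following holds.

- On some constant trajectory, $\mathcal E\ge c\,n^{-1/2}T^{-1/4}$ with probability at least $1/4$.
- For some $\Delta$ with $\max\{\rho\Delta,(nT)^{-1/2}\}\le(\rho\Delta/n)^{1/3}$, there is a non-random trajectory satisfying Assumption 3.1 with $p=\infty$ on which $\mathcal E\ge c\,(\rho\Delta\log\log T/n)^{1/3}$ with probability at least $1/4$.

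**Remark 4.1 (Tightness).** When the drift bound is known, (2) and part (i) agree up to universal constants in every parameter if $p=1$. They also agree for every $p$ if $\beta=0$. In the remaining case they differ by at most the factor $\log(e/v_\varepsilon)$. Part (ii) shows that the term $\lambda$ in (4) cannot be removed by a learner that does not know $\Delta$.

One might hope to replace $W$ by the smaller discrepancy in Theorem 4.1. This is impossible.

**Theorem 4.5.** For all $n\ge1$, $T\ge2$ and $\eta>0$, there are a binary class $\mathcal H$ of VC dimension at most $n+1$, whose zero-one loss satisfies Assumption 3.2, and a finite family of processes with the following properties.

(i) In each process, some $h\in\mathcal H$ has zero risk on every domain, and almost surely $\operatorname{disc}(P_s,P_t)\le\eta$ for all $s,t\le T$.

(ii) Every learner, proper or not, has expected target error at least $1/2$ on one of the processes.

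For $n=1$, the class has VC dimension at most two, yet no length of history helps. If (i) held for $W$, Theorem 4.1 would give error $O(\eta+\log(T)/T)$ at fixed confidence. The dimension has to grow with $n$, since otherwise the last batch alone would suffice.

**Comparison with Dong et al. (2022).** We have $\mathfrak R_{n(T-1)}\le\mathfrak R_{T-1}\le\mathfrak R^{\rm seq}_{T-1}$, and $h^*$ has no larger target risk than their reference classifier. At fixed confidence and up to constants, the single term $k=T-1$ of Corollary 4.2 is therefore already at most their bound. Taking $K=\{T-1\}$ gives this term for pooled empirical risk minimization itself.

The gain can be unbounded even when $\Delta=0$. Consider the ramp loss $\min\{1,[1-y(x-b)]_+\}$ of thresholds $b\in\mathbb R$, with $y=\pm1$. It is 1-Lipschitz and has pseudo-dimension one. A binary search tree on the integers realizes every pattern of losses in $\{0,1\}$, so $\mathfrak R^{\rm seq}_T=1/2$ for all $T$. Thus (1) is vacuous, while (4) is $O((nT)^{-1/2})$.

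**Comparison with adaptive window methods.** Mazzetto and Upfal (2023) prove, for independent data, an oracle inequality with a square-root statistical term and with drift measured by discrepancy. Procedure 1 also satisfies that form of inequality for independent data (Remark C.1). Under the Wasserstein assumption, Theorem 4.1 goes further in two ways. It removes independence at the cost of a constant factor. It also improves the drift exponent from $1/3$ to $1/(3-\beta)$, which is a gain even for independent data. Unlike in Huang and Wang (2023), the regime need not be known. Unlike in the fast rates of Han et al. (2024), the class may be infinite, the loss is general, and the covariates may shift. For special losses, those two works use finer measures of drift, which our bound does not subsume.

*Proof sketch of Theorem 4.1.* The target depends on the sample, so we cannot couple the sample with draws from it as the data arrive. The oldest domain of a window, however, is fixed before the window starts. We transport every example in the window to that domain, which produces a conditionally i.i.d. sample. A supermartingale bounds the average transport cost by $O(D_k+\log(2/\delta_k)/(nk))$. This remainder is small enough to preserve fast rates, and we obtain the following lemma.

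**Lemma 4.6.** Under Assumption 3.2, with probability at least $1-\delta$, for all $k\in K$ and $g\in\mathcal G$,
$$|\widehat P_kg-P_Tg|\le36\,\varphi_k(\widehat P_kg^2)+55D_k,\tag{5}$$
$$\varphi_k(\widehat P_kg^2)\le9\,\varphi_k(P_Tg^2)+11D_k.\tag{6}$$

The rest of the proof is deterministic. By (5), empirical and target excess risks agree up to a factor two and an additive $\tau_k+O(D_k)$. By (6), $\tau_k\le\gamma_k+O(D_k)$. The selection rule then competes with every window. Complete proofs are in the appendices.

## 5 Insights for Practice

**Choosing the horizon.** Dong et al. infer from (1) that a trajectory can be too long. This is true for a learner that pools all domains. Take a single input $x$, predictions $h(x)\in\{0,1\}$, the loss $\frac12-h(x)y/6$, and labels $y_t=\Delta(t-3T/4)$ with $T\Delta\le1$. The pooled minimizer predicts $0$ and has excess risk $T\Delta/24$. Procedure 1 avoids this loss by selecting the horizon from the data, using $O(\log T)$ risk minimizations and as many maximizations. We have not optimized its constants or evaluated it experimentally.

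**Feedback.** The domains may react to earlier data, and hence to deployed models, in any way. The rates remain those of independent data as long as each change is small in transport distance. By Theorem 4.5, checking that the risk of every fixed model is stable is not enough.

## 6 Conclusion

Under Wasserstein drift, the optimal rates of supervised gradual domain adaptation are governed by i.i.d. complexity, whatever the dependence between domains. One procedure attains them without knowing the drift or the noise level, up to an iterated logarithm that is necessary in the agnostic case. Under discrepancy drift alone, no such result holds. We leave open whether the factor $\log(e/v_\varepsilon)$ can be removed from the drift term when $p>1$ and $\beta>0$.

## Appendix A. Proof of Lemma 3.1

(a) Conditions 1 and 2 are immediate. Symmetrization gives $\mathbb E\sup_g|\widehat Qg-Qg|\le4\mathfrak R_m$. The square is 2-Lipschitz on $[-1,1]$, so symmetrization and contraction give $\mathbb E\sup_g|\widehat Qg^2-Qg^2|\le16\mathfrak R_m$. Changing one example changes the larger of the two suprema by at most $2/m$. McDiarmid's inequality now gives condition 3.

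(b) The function $H$ is nonincreasing and $vH(v)$ is nondecreasing, which gives condition 1. The ratio $\psi(v)/v$ decreases strictly and continuously from $\infty$ to $0$. Hence $r$ is unique, and $r=C_0^2H(r)/m\ge x/m$ for $C_0\ge1$. This is condition 2.

For condition 3, we use three published facts.

- A $[0,1]$-valued class of pseudo-dimension $d$ has $L_2(Q')$ covering numbers at most $(C/u)^{Cd}$ at every radius $u\le1$, for every distribution $Q'$ (Haussler, 1995). A bound of the same form follows for $\mathcal G\cup\{g^2:g\in\mathcal G\}$ and its subclasses.
- If a $[-1,1]$-valued class $\mathcal U$ has such covering numbers and second moments at most $v\le1$ under $Q$, then $S=\sup_{f\in\mathcal U}|\widehat Qf-Qf|$ satisfies $\mathbb ES\le C\sqrt{vd\log(e/v)/m}+Cd\log(e/v)/m$ (Giné and Guillou, 2001, Proposition 2.1).
- In the same setting, $S\le2\mathbb ES+C\sqrt{vy/m}+Cy/m$ with probability at least $1-e^{-y}$ (Bousquet, 2002).

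For each $j\ge0$, apply these to $\{g,g^2:g\in\mathcal G,\ Qg^2\le2^{-j}\}$ with $y=x+j+1\le2H(2^{-j})$. The failure probabilities sum to less than $\eta$. Outside the failure events, the $j$th supremum is at most
$$C\sqrt{2^{-j}H(2^{-j})/m}+C\,H(2^{-j})/m .$$

Given $g$, put $w=\max\{Qg^2,r\}$ and take the largest $j$ with $2^{-j}\ge\min\{w,1\}$. Then $Qg^2\le2^{-j}\le2w$ and $H(2^{-j})\le H(w)$. Also $H(w)/m\le H(r)/m\le w$. Both deviations are therefore at most $3C\sqrt{wH(w)/m}$, which is at most $\varphi(Qg^2)$ when $C_0\ge3C$. ∎

## Appendix B. Proof of Lemma 4.6

Fix $k\in K$, and write $m=nk$, $\varphi=\varphi_k$, $r=\varphi(0)$ and $D=D_k$. Conditions 1 and 2 of Definition 3.3 imply, for $u,v\ge0$ and $a\ge1$,
$$\varphi(u+v)\le\varphi(u)+\varphi(v),\qquad\varphi(av)\le\sqrt a\,\varphi(v),\qquad r\le\varphi(v)\le\max\{r,\sqrt{rv}\}\le r+\tfrac v4.\tag{7}$$

**Step 1: the coupling.** Let $Q=P_{T-k}$. For $T-k\le t\le T-1$, both $P_t$ and $Q$ are $\mathcal A_{t-1}$-measurable. For a continuous bounded cost on a Polish space, an optimal plan can be chosen measurably in its marginals (Villani, 2009, Corollary 5.22). Let $\pi_t$ be such a plan for $(P_t,Q)$ and the cost $\omega$.

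Enlarge the probability space by independent uniform variables $U_{t,i}$. Use $U_{t,i}$ to draw $Z'_{t,i}$ from the conditional law of the second coordinate of $\pi_t$, given that the first equals $Z_{t,i}$. Let $\mathcal A'_t$ be generated by $\mathcal A_t$ and the $U_{s,i}$ with $s\le t$.

The uniform variables are independent of the original process. Hence, given $\mathcal A'_{t-1}$, the $n$ pairs $(Z_{t,i},Z'_{t,i})$ are i.i.d. from $\pi_t$. In particular, every primed batch has conditional law $Q^{\otimes n}$. It follows that, given $\mathcal A_{T-k-1}$, the $m$ primed examples are i.i.d. from $Q$. Their empirical measure $\widehat Q$ thus satisfies the inequality in condition 3 of Definition 3.3 with probability at least $1-\delta_k/2$.

**Step 2: its cost.** Put $\omega_{t,i}=\omega(Z_{t,i},Z'_{t,i})\in[0,1]$. Its conditional mean given $\mathcal A'_{t-1}$ is $W(P_t,Q)$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives
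$$\mathbb E\exp\Big(\sum_{t,i}\omega_{t,i}-2n\sum_tW(P_t,Q)\Big)\le1 .$$
On every sample path, $W(P_t,Q)\le2D$ by the triangle inequality through $P_T$. By Markov's inequality, with probability at least $1-\delta_k/2$,
$$\bar\omega:=\frac1m\sum_{t,i}\omega_{t,i}\le4D+\frac{\log(2/\delta_k)}m\le4D+r .$$

**Step 3: transfer to the target.** We work on the intersection of the two events. The remaining argument is pathwise, so $P_T$ and $D$ may depend on the sample.

Fix $g\in\mathcal G$, and put $v=P_Tg^2$ and $\hat v=\widehat P_kg^2$. The functions $g$ and $g^2$ are respectively 2-Lipschitz and 4-Lipschitz for $\omega$. Since $W(Q,P_T)\le D$, (7) gives
$$\varphi(Qg^2)\le\varphi(v+4D)\le\varphi(v)+r+D .$$
Passing from $\widehat P_k$ to $\widehat Q$, then to $Q$, and then to $P_T$, we get
$$|\widehat P_kg-P_Tg|\le2\bar\omega+\varphi(Qg^2)+2D\le4\varphi(v)+11D,\tag{8}$$
$$|\hat v-v|\le4\bar\omega+\varphi(Qg^2)+4D\le6\varphi(v)+21D\le\tfrac v2+18r+21D .$$
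The last step uses $6\sqrt{rv}\le v/2+18r$.

Consequently $\hat v\le2v+42D+36r$, and likewise with $v$ and $\hat v$ exchanged. By (7),
$$\varphi(\hat v)\le\sqrt2\,\varphi(v)+(r+10.5D)+6r\le9\varphi(v)+11D,$$
which is (6). In the same way, $\varphi(v)\le9\varphi(\hat v)+11D$. Substituting this into (8) gives (5).

Neither (5) nor (6) involves the auxiliary variables, so a union bound over $k$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

We work on the event of Lemma 4.6. Note that $0<\tau_k\le72\varphi_k(1)$ and that $D_k$ is nondecreasing in $k$.

**Lemma C.1.** For all $k\in K$ and $h\in\mathcal H$,
$$\widehat{\mathcal E}_k(h)\le2\mathcal E(h)+\tau_k+110D_k,\tag{9}$$
$$\mathcal E(h)\le2\widehat{\mathcal E}_k(h)+\tau_k+110D_k,\tag{10}$$
$$\tau_k\le\gamma_k+1694D_k.\tag{11}$$

*Proof.* Let $g=\ell_h-\ell_{\hat h_k}$. The definition of $\tau_k$ gives $72\varphi_k(\widehat P_kg^2)\le\tau_k+\widehat{\mathcal E}_k(h)$. By (5),
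$$\big|\widehat{\mathcal E}_k(h)-\mathcal E(h)+\mathcal E(\hat h_k)\big|\le\tfrac12\tau_k+\tfrac12\widehat{\mathcal E}_k(h)+55D_k.\tag{12}$$
Since $\mathcal E(\hat h_k)\ge0$, this implies (9). Taking $h=h^*$ in (12) gives $\mathcal E(\hat h_k)\le\tau_k/2+55D_k$. Inserting this into (12) for general $h$ gives (10).

For (11), note that $P_Tg^2\le2V(h)+2V(\hat h_k)$. By (7) and the definition of $\gamma_k$,
$$\varphi_k(P_Tg^2)\le\frac{\sqrt2}{4000}\big(2\gamma_k+\mathcal E(h)+\mathcal E(\hat h_k)\big).$$
Since $72\cdot9\sqrt2<1000$, (6) and (10) yield
$$\begin{aligned}72\varphi_k(\widehat P_kg^2)&\le\tfrac14\big(2\gamma_k+\mathcal E(h)+\mathcal E(\hat h_k)\big)+792D_k\\&\le\tfrac12\gamma_k+\tfrac12\widehat{\mathcal E}_k(h)+\tfrac12\tau_k+847D_k .\end{aligned}$$
Subtract $\widehat{\mathcal E}_k(h)\ge0$, take the supremum over $h$, and rearrange. ∎

Now fix $k\in K$. For $i\le k$ in $K$, (9) and (10) give
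$$\widehat{\mathcal E}_i(\hat h_k)-\tau_i\le2\mathcal E(\hat h_k)+110D_i\le2\tau_k+330D_k .$$
Therefore $\operatorname{crit}(\hat k)\le\operatorname{crit}(k)\le3\tau_k+330D_k$.

If $\hat k\le k$, then (10) for the window $\hat k$ gives
$$\mathcal E(\hat h)\le\tau_{\hat k}+110D_{\hat k}\le\operatorname{crit}(\hat k)+110D_k\le3\tau_k+440D_k .$$

If $\hat k>k$, then $\widehat{\mathcal E}_k(\hat h)\le\tau_k+\operatorname{crit}(\hat k)\le4\tau_k+330D_k$. Applying (10) for the window $k$ gives $\mathcal E(\hat h)\le9\tau_k+770D_k$.

In both cases, (11) yields $\mathcal E(\hat h)\le9\gamma_k+16016D_k$. ∎

**Remark C.1.** This appendix uses only (5), (6) and the monotonicity of $D_k$. Suppose that the trajectory is non-random and envelope (a) is used. Symmetrization and McDiarmid's inequality then apply directly to the independent sample. They give (5) with $D_k$ replaced by $\max_{s\le k}\operatorname{disc}(P_{T-s},P_T)$, and (6) is trivial. In that case Theorem 4.1 holds with discrepancy in place of $W$.

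## Appendix D. Proof of Corollaries 4.2 and 4.3

For the default windows, $\log(2/\delta_k)\le C(\log(2/\delta)+\log\log3k)$, and the last term is not needed at $k=T-1$. For every real $\kappa\in[1,T-1]$, the largest $k\in K$ with $k\le\kappa$ satisfies $k\ge\kappa/2$.

**Corollary 4.2.** For a constant envelope, $\gamma_k=4000\varphi_k$. The term $x/m$ is dominated by $\sqrt{x/m}$ unless the bound exceeds one, in which case there is nothing to prove. This gives the claim with the minimum over $K$. Since $m\mathfrak R_m$ is nondecreasing, rounding an arbitrary window down to $K$ costs a constant factor. ∎

**Corollary 4.3.** By (2), $\kappa_\varepsilon\ge1$. Take the largest $k\in K$ with $k\le\kappa_\varepsilon$, so that $D_k\le\varepsilon$.

If the constant in (2) is large enough, the function $\psi$ of this window satisfies $\psi(v_\varepsilon)\le\varepsilon/4000$. Since $\varepsilon\le v_\varepsilon$, the point $v_\varepsilon$ lies above the fixed point of $\psi$. Hence $\varphi_k(v_\varepsilon)\le\varepsilon/4000$.

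For $h\in\mathcal H$, put $a=\max\{1,\mathcal E(h)/\varepsilon\}$. Then $V(h)\le\min\{1,B(a\varepsilon)^\beta\}\le av_\varepsilon$, and so
$$4000\,\varphi_k(V(h))\le\sqrt a\,\varepsilon\le\varepsilon+\mathcal E(h).$$
Thus $\gamma_k\le\varepsilon$, and Theorem 4.1 gives $\mathcal E(\hat h)\le C\varepsilon$. The same argument applies to the single window $\lfloor\kappa_\varepsilon\rfloor$ with $\delta_k=\delta$.

For the explicit rates, let $\varepsilon$ be a large constant times the bracket in (3) or (4). We may assume $\varepsilon\le1$. For (3), we have $v_\varepsilon\ge\varepsilon\ge1/(nT)$, so $m(\varepsilon,x_\varepsilon)\le2B\Lambda\varepsilon^{\beta-2}$. For (4), we have $v_\varepsilon=1$ and $\log\log3\kappa_\varepsilon\le\lambda$. In each case, the second term of the bracket ensures (2) when $\kappa_\varepsilon<T-1$, and the third term ensures it when $\kappa_\varepsilon=T-1$. ∎

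## Appendix E. Proof of Theorem 4.4

The construction combines a sparse class, as in Massart and Nédélec (2006), with a drift that begins shortly before the target, as in Barve and Long (1997). Part (ii) uses the multiscale second moment method of adaptive testing (Spokoiny, 1996). By rescaling $\mathcal Z$, we may take $\rho=1$.

**The class.** Identify $\mathcal X=[d]\times\mathbb N$ with a set of integers, and let $y\in[-1,1]$. For $\theta\in\mathbb N^d$, put $h_\theta(i,j)=\mathbf 1\{\theta_i=j\}$, and let $\mathcal H$ consist of these functions. Use the loss
$$\ell_h(x,y)=\tfrac12-\tfrac16h(x)y .$$
Assumption 3.2 holds. The loss at $(x,y)$ depends on $h$ only through $h(x)\in\{0,1\}$, and no $h_\theta$ equals one at two inputs with the same $i$. Hence the pseudo-dimension is at most $d$.

**The labels.** For $|a|\le1/2$, let $q_a(y)=(1+ay)/2$ on $[-1,1]$. This density is at least $1/4$, with mean $a/3$ and second moment $1/3$. The distribution functions of $q_a$ and $q_b$ differ by at most $|a-b|/4$, so their quantile functions differ by at most $|a-b|$. Together with the bound $\mathrm{KL}\le\chi^2$, this gives
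$$W_\infty(q_a,q_b)\le|a-b|,\qquad\mathrm{KL}(q_a\|q_b)\le\tfrac23(a-b)^2.\tag{13}$$

### Part (i)

Write $v=v_\varepsilon\in[\varepsilon,1]$. For $p=1$, take $\sigma=1$ and $N=\lceil2/v\rceil$. For $p=\infty$, take $\sigma=\sqrt v$ and $N=2$. In both cases
$$v/3\le\sigma^2/N\le v/2,\qquad\alpha:=\frac{\varepsilon N}{12\sigma}\le\frac14 .$$

For $\theta\in[N]^d$, define a trajectory as follows. The input $X$ is uniform on $[d]\times[N]$. Given $X=x$, the variable $Y/\sigma$ has density $q_{a_t(x)}$, where
$$a_t(x)=-\alpha+2\alpha\,h_\theta(x)\big[1-(T-t)\Delta/\varepsilon\big]_+ .$$

*Drift.* In one step, only the inputs with $h_\theta(x)=1$ change their label law, and they have total mass $1/N$. By (13), their labels move by at most $2\sigma\alpha\Delta/\varepsilon=N\Delta/6$. Thus consecutive domains have $W_1\le\Delta/6$ in the first case and $W_\infty\le\Delta/3$ in the second.

*Noise.* For a $[0,1]$-valued predictor $h$, put $u(h)=\|h-h_\theta\|_1/(2d)$, where the norm is the sum over $[d]\times[N]$. Since $a_T=\alpha(2h_\theta-1)$, the classifier $h_\theta$ is optimal and
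$$\mathcal E(h)=\frac{\sigma\alpha\,u(h)}{9N}=\frac{\varepsilon\,u(h)}{108}.$$
For $h\in\mathcal H$, we have $u(h)\le1$ and
$$V(h)=\frac{\sigma^2u(h)}{54N}\le\frac{u(h)}{108}B\varepsilon^\beta\le B\,\mathcal E(h)^\beta .$$
So the learner's guarantee applies to every one of these trajectories.

*Information.* Let $\mathbb P_\theta$ be the law of the data, and let $\mathbb P_0$ be its law when $a_t\equiv-\alpha$. At most $\kappa_\varepsilon$ observed domains differ between the two, and none does if $\varepsilon\le\Delta$. By (13),
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le n\kappa_\varepsilon\frac{8\alpha^2}{3N}\le I:=\frac{n\kappa_\varepsilon\varepsilon^2}{18v}.$$
In the same way, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le2I$ for all $\theta,\theta'$.

Let $\hat\theta\in[N]^d$ minimize $\|\hat h-h_{\hat\theta}\|_1$, where $\hat h$ is the learner's output. If $\mathcal E(\hat h)<\varepsilon/1000$, then $u(\hat h)<1/8$. By the triangle inequality, $\hat\theta$ then agrees with $\theta$ in more than $3d/4$ coordinates. Call this event success. It has $\mathbb P_\theta$-probability at least $1-\delta$.

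*Dependence on $\delta$.* The success events of $\theta=(1,\dots,1)$ and $\theta'=(2,\dots,2)$ are disjoint. Hence $\mathbb P_\theta\ne\mathbb P_{\theta'}$, which forces $\varepsilon>\Delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-2I}$. As $\delta\le1/100$, it follows that $I\ge\frac14\log(2/\delta)$.

*Dependence on $d$.* Draw $\theta$ uniformly. If the data came from $\mathbb P_0$, the number of agreements would be binomial with parameters $d$ and $1/N$. Let $\mathrm{kl}$ denote binary relative entropy. By Chernoff's bound, success would then have probability at most
$$\exp\big(-d\,\mathrm{kl}(\tfrac34\|\tfrac1N)\big)\le N^{-d/6}.$$
Indeed, $\mathrm{kl}(\frac34\|\frac12)>0.13$, and $\mathrm{kl}(\frac34\|\frac1N)\ge\frac34\log N-0.57$ handles $N\ge3$.

The actual success probability is at least $0.99$, and the binary entropy of $0.99$ is below $0.06$. The data processing inequality gives
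$$I\ge0.99\cdot\tfrac d6\log N-0.06\ge\tfrac1{20}d\log N .$$

For $p=1$ we have $\log N\ge(\log2)\log(e/v)$, and for $p=\infty$ we have $\log N=\log2$. Averaging the two lower bounds on $I$ proves (i). ∎

### Part (ii)

Fix the input at $x=(1,1)$, and let $Y$ have density $q_{a_t}$ at time $t$. Regard $\mathbf 1\{\hat h(x)\ge1/2\}$ as a test of whether $a_T>0$. When the test errs, $\mathcal E(\hat h)\ge|a_T|/36$.

Let $k_1<\dots<k_J$ be the powers of four in $[T^{1/4},T^{1/2}]$. Set
$$L=\tfrac16\log J,\qquad b_j=\sqrt{L/(nk_j)},\qquad b_0=n^{-1/2}T^{-1/4}.$$
For $T\ge C$, we have $L\ge\max\{1,c\log\log T\}$, $b_0\le b_j\le1/4$ and $k_j\ge2L^{1/3}$.

Trajectory $0$ has $a_t\equiv-b_0$. For $1\le j\le J$, trajectory $j$ has
$$a_t=-b_0+s_{j,t},\qquad s_{j,t}=2b_j\big[1-(T-t)/k_j\big]_+ .$$
It satisfies $a_T\ge b_j$, and by (13) its $W_\infty$ drift is at most $\Delta_j=2b_j/k_j$. Direct substitution gives
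$$(\Delta_jL/n)^{1/3}=2^{1/3}b_j,\qquad\max\{\Delta_j,(nT)^{-1/2}\}\le(\Delta_j/n)^{1/3}.$$

Let $\mathbb P_j$ be the law of the data under trajectory $j$, and let $R_j=d\mathbb P_j/d\mathbb P_0$. By independence,
$$\mathbb E_0[R_iR_j]=\prod_{t<T}\Big(1+s_{i,t}s_{j,t}\int_{-1}^1\frac{y^2\,dy}{4q_{-b_0}(y)}\Big)^n\le\exp\Big(\tfrac83n\min\{k_i,k_j\}b_ib_j\Big)\le\exp\big(3L\,2^{-|i-j|}\big).$$
Convexity gives $e^{3Ls}-1\le se^{3L}$ for $s\in[0,1]$. Therefore
$$\chi^2\Big(\frac1J\sum_{j=1}^J\mathbb P_j\,\Big\|\,\mathbb P_0\Big)\le\frac{e^{3L}}{J^2}\sum_{i,j}2^{-|i-j|}\le\frac3{\sqrt J}\le1 .$$
The mixture is thus within total variation $1/2$ of $\mathbb P_0$. Hence the test errs with probability at least $1/4$ under $\mathbb P_0$ or under some $\mathbb P_j$. These are the two alternatives in (ii). ∎

## Appendix F. Proof of Theorem 4.5

Finite geometries are a classical source of classes with small VC dimension (Alon et al., 1987). We nest them recursively, so that each batch narrows down the correct classifier while the next domain tests only what is still unknown.

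**The class.** Let $q$ be a power of two with $q-1\ge1/\eta$. Put $q_t=q^{(n+1)^{T-t}}$, so that $q_t=q_{t+1}^{\,n+1}$. We build a tree of finite sets.

The root $\Theta$ is at level one and has $q_1^{n+1}$ elements. Each node at level $t$ has $q_t^{n+1}$ elements and carries a fixed bijection with the affine space $\mathbb F_{q_t}^{n+1}$. For $t<T$, its children are its affine lines. A line has $q_t=q_{t+1}^{n+1}$ elements, so it can be given an arbitrary bijection with the next affine space.

An input is an affine hyperplane $x$ of one of the nodes. For $\theta\in\Theta$, let $h_\theta(x)=\mathbf 1\{\theta\in x\}$. We identify the inputs with distinct integers and use labels in $\{0,1\}$. The zero-one loss is then 1-Lipschitz.

**Its VC dimension.** Consider a shattered set of $s\ge3$ inputs, viewed as subsets of $\Theta$. Any two of them share at least two elements, and neither contains the other. We claim that they all belong to the same node.

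Distinct lines of a node share at most one element. Hence so do two nodes of which neither is an ancestor of the other. If instead $x'$ belongs to a proper descendant of the node of $x$, then $x'$ lies in a line of that node. This line is either contained in $x$ or meets it in at most one element. Each case contradicts the properties above, which proves the claim.

Now $x_1\supsetneq x_1\cap x_2\supsetneq\dots\supsetneq x_1\cap\dots\cap x_s\ne\emptyset$ is a chain of affine subspaces starting in dimension $n$. Thus $s\le n+1$, and the VC dimension is at most $n+1$.

**The processes.** There is one process for each $\theta\in\Theta$. It keeps a current node $S_t\ni\theta$ at level $t$, starting from $S_1=\Theta$. In the coordinates of $S_t$, an example from $P_t$ is drawn as follows.

1. Draw $a$ uniformly from $\mathbb F_{q_t}^{n+1}\setminus\{0\}$, and draw an independent fair label $Y\in\{0,1\}$.
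2. If $Y=1$, set $\xi=0$. Otherwise draw $\xi$ uniformly from $\mathbb F_{q_t}\setminus\{0\}$.
3. Set $X=\{z\in S_t:a\cdot z=a\cdot\theta+\xi\}$.

After a batch with normals $a_1,\dots,a_n$, a fixed rule depending only on their span selects $w\ne0$ with $a_i\cdot w=0$ for all $i$. Such a vector exists because the dimension is $n+1$. The next node is the line $S_{t+1}=\theta+\mathbb F_{q_t}w$.

**Proof of (i).** We always have $h_\theta(X)=Y$, so $h_\theta$ has zero risk. If $\theta'\notin S_t$, then $h_{\theta'}(X)=0$ and the risk is exactly $1/2$. If $\theta'\in S_t\setminus\{\theta\}$, then $h_{\theta'}(X)=1$ exactly when $a\cdot(\theta'-\theta)=\xi$. This has probability at most $1/q_t$ given $Y=1$, and at most $1/(q_t-1)$ given $Y=0$.

So every $h_{\theta'}$ with $\theta'\ne\theta$ has risk within $1/(2(q-1))$ of $1/2$ on every domain. Hence all discrepancies are at most $1/(q-1)\le\eta$.

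**Proof of (ii).** Draw $\theta$ uniformly from $\Theta$. Let $\mathcal B_t$ be generated by $S_1,\dots,S_t$ and by all pairs $(a,\xi)$ from rounds before $t$.

The data from each round $s<t$ are $\mathcal B_t$-measurable. Indeed, each functional $z\mapsto a_i\cdot z$ of that round is constant on $S_{s+1}$, so $S_{s+1}$ determines $a_i\cdot\theta$.

We show by induction that $\theta$ is uniform on $S_t$ given $\mathcal B_t$. This holds for $t=1$. The pairs $(a,\xi)$ of round $t$ are independent of $\theta$ and $\mathcal B_t$, and they determine $w$. The lines with direction $w$ partition $S_t$, and $S_{t+1}$ reveals only which of them contains $\theta$. Thus $\theta$ is uniform on $S_{t+1}$ given $\mathcal B_{t+1}$.

Now take a test example from $P_T$. Given $\mathcal B_T$, $a$ and $\xi$, the value $a\cdot\theta+\xi$ is uniform on $\mathbb F_q$. The test label is therefore a fair coin independent of $\mathcal B_T$ and of the test input. Every learner has error exactly $1/2$ on average over $\theta$, and hence at least $1/2$ for some $\theta$. ∎
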